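\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage{natbib}

\title{A short proof of monotonicity for posterior probabilities of
  equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A measure of evidence for equivalence should weaken as the data
  become noisier. \cite{Tuke:2012a} showed that this is so for the
  posterior probability of equivalence, given that a normal estimator
  falls in a symmetric interval inside the equivalence margin,
  whatever the prior. We give a short proof of their theorem which
  needs no differentiation and no auxiliary lemma. Comparing two
  variances leads to an integral over a rectangle. Two squares in the
  rectangle contribute zero, and the integrand is positive everywhere
  else. The argument gives strict monotonicity, allows the interval to
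  be as wide as the margin, and applies equally to Laplace and Student
  errors.
\end{abstract}

\section{Introduction}

\subsection{Motivation for a simpler proof}

Many genomics experiments aim to identify genes whose expression
changes by less than a stated margin between two conditions. The genes
are measured with very different precision, so any criterion for
ranking them has to respond sensibly to the standard error.
\cite{Tuke:2012a} observed that the equivalence $P$-value fails in
this respect, since it tends to zero as the standard error grows. They
recommended posterior probabilities instead, and their main
theoretical result, Theorem~2 of that paper, says that the posterior
probability of equivalence decreases with the variance. The surrounding
methodology is also the subject of the thesis of \cite{Tuke:2012b}.
\medskip

The proof in \cite{Tuke:2012a} is the only earlier one known to us. It
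differentiates the posterior odds with respect to the precision, and
bounds the derivative using an infimum and a supremum of truncated
second moments. These moments are then compared by a separate lemma,
which is proved in three cases according to the relative position of
two intervals.

We keep the passage to posterior odds and replace the other steps by
one cancellation. The tools are classical. Writing a difference of
cross-products as a double integral is standard in the theory of
monotone likelihood ratios and total positivity \citep{Karlin:1968};
\citet[proof of Theorem~1]{Duembgen:2022} give this argument for two
sets, one lying wholly to the left of the other. Cancelling an
antisymmetric integrand over a square is also a familiar device, used
for a different monotonicity problem by \cite{Kawohl:2017}. In the
present problem the two intervals may overlap, and one of them may
contain the origin, around which the likelihood ratio is not monotone.
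Our contribution is to notice that removing two squares disposes of
both difficulties at once.
\medskip

In Section~2, we set out the model and recall its connection with
false discovery rates. In Section~3, we state the theorem and explain
the cancellation, and in Section~4 we give two illustrations of its
scope. Section~5 concludes. The complete proof is in the Appendix and
relies on none of the results cited above.

\section{Equivalence testing and the positive false discovery rate}

Let the parameter $\theta$ have prior distribution $P$, and let its
estimator satisfy $T\mid\theta\sim N(\theta,\sigma^2)$. For a margin
$\varepsilon>0$, the hypotheses are
\[
  H_0:|\theta|\geq\varepsilon
  \qquad\text{and}\qquad
  H_A:|\theta|<\varepsilon,
\]
and equivalence is declared when $|T|<\ell$. Write $f_\sigma$ for the
$N(0,\sigma^2)$ density. Since $f_\sigma$ is even, the power function
of this rule is
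\begin{equation}
  \beta_\sigma(\theta)=P(|T|<\ell\mid\theta)
  =\int_{|\theta|-\ell}^{|\theta|+\ell}f_\sigma(x)\,dx>0.
  \label{eq:power}
\end{equation}
If $0<P(|\theta|<\varepsilon)<1$, then by Bayes' theorem the posterior
odds of equivalence are
\begin{equation}
  \frac{P(|\theta|<\varepsilon\mid|T|<\ell)}
       {P(|\theta|\geq\varepsilon\mid|T|<\ell)}
  =\frac{\int_{|\theta|<\varepsilon}\beta_\sigma\,dP}
        {\int_{|\theta|\geq\varepsilon}\beta_\sigma\,dP},
  \label{eq:odds}
\end{equation}
where both integrals are positive and finite.

When the rule is applied to independent copies of $(\theta,T)$, one for
each gene, its positive false discovery rate equals
$P(|\theta|\geq\varepsilon\mid|T|<\ell)$ \citep{Storey:2003}. This is
the quantity on which the equivalence $q$-value is based.

\section{Monotonicity of the posterior probability}

The result below contains Theorem~2 of \cite{Tuke:2012a}, which is
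stated for $\ell<\varepsilon$. The prior need not be symmetric or have
a density. The proof is given in the Appendix.
\medskip

\noindent {\bf Theorem 1}: Let $0<\ell\leq\varepsilon$, let $\theta$
have any prior distribution with $0<P(|\theta|<\varepsilon)<1$, and
let $T\mid\theta\sim N(\theta,\sigma^2)$. Then
$P(|\theta|<\varepsilon\mid|T|<\ell)$ is strictly decreasing in
$\sigma^2$.
\bigskip

It follows that the positive false discovery rate of the rule
$|T|<\ell$ rises strictly with the standard error.

The idea is to compare one equivalent value $a\geq0$ of the parameter
with one non-equivalent value $b>0$. The pairs $(x,y)$ of errors
$\theta-T$ for which both are declared equivalent form the rectangle
$R$ in Figure~\ref{fig:squares}. Only the shaded points, where the
error at $a$ is the larger in size, count against the theorem. Each
shaded triangle is half of a square inside $R$, and is cancelled
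exactly by the other half.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.85]
  \fill[gray!35] (0.5,0.5)--(3.8,0.5)--(3.8,3.8)--cycle;
  \fill[gray!35] (-0.5,0.5)--(-2.2,0.5)--(-2.2,2.2)--cycle;
  \draw[thick] (-2.2,0.5) rectangle (3.8,6.5);
  \draw (0.5,0.5) rectangle (3.8,3.8);
  \draw (-2.2,0.5) rectangle (-0.5,2.2);
  \draw[dashed] (-2.9,2.9)--(0,0)--(4.5,4.5) node[right] {$y=|x|$};
  \draw[->] (-3.2,0)--(5,0) node[right] {$x$};
  \draw[->] (0,0)--(0,7.1) node[above] {$y$};
  \draw (-2.2,0.08)--(-2.2,-0.08) node[below] {$a-\ell$};
  \draw (3.8,0.08)--(3.8,-0.08) node[below] {$a+\ell$};
  \node[right] at (3.8,0.5) {$b-\ell$};
  \node[right] at (3.8,6.5) {$b+\ell$};
  \node at (1.5,2.9) {$S_+$};
  \node at (-1.0,1.75) {$S_-$};
  \node at (1.9,5.3) {$R$};
\end{tikzpicture}
\caption{The rectangle $R$ and the squares $S_+$ and $S_-$. For other
  values of $a$ and $b$, either square may be empty.}
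\label{fig:squares}
\end{figure}

\section{Scope of the theorem}

\noindent \emph{Illustration 1: Other error distributions}. The proof
uses only that the error densities $f_\sigma$ are positive and even,
and that $f_\tau(x)/f_\sigma(x)$ is strictly increasing in $|x|$ when
$\sigma<\tau$. For Laplace errors, and for Student errors on $\nu$
degrees of freedom, each with scale $\sigma$, this ratio is
proportional to
\[
  \exp\{|x|(\sigma^{-1}-\tau^{-1})\}
  \qquad\text{and}\qquad
  \left(\frac{\nu+x^2/\sigma^2}{\nu+x^2/\tau^2}\right)^{(\nu+1)/2}
\]
respectively. Both increase strictly with $|x|$, so Theorem~1 holds
for these families too.
\medskip

\noindent \emph{Illustration 2: An interval wider than the margin}.
The condition $\ell\leq\varepsilon$ cannot be relaxed. Take normal
errors, $\ell>\varepsilon$, and prior mass $1/2$ at each of $0$ and
$\varepsilon$. The odds \eqref{eq:odds} are then
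$\beta_\sigma(0)/\beta_\sigma(\varepsilon)$, which tends to $1$ as
$\sigma\to0$. Yet the odds exceed $1$ for every $\sigma>0$, because
\[
  \beta_\sigma(0)-\beta_\sigma(\varepsilon)
  =\int_{\ell-\varepsilon}^{\ell}f_\sigma(x)\,dx
  -\int_{\ell}^{\ell+\varepsilon}f_\sigma(x)\,dx>0.
\]
They therefore cannot be a decreasing function of $\sigma$.

\section{Conclusion}

The monotonicity theorem of \cite{Tuke:2012a} follows from the
symmetry of the errors and the monotone likelihood ratio of their
size. Comparing two variances directly removes the need for
derivatives and truncated moments, and the prior enters only in a
final integration. For normal errors, the conclusion holds for every
admissible prior exactly when $\ell\leq\varepsilon$.

\renewcommand{\bibsection}{\section{Bibliography}}
\begin{thebibliography}{9}

\bibitem[D\"umbgen and M\"osching(2022)]{Duembgen:2022}
D\"umbgen, L. and M\"osching, A.
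On stochastic orders and total positivity.
arXiv:2209.07868, 2022.

\bibitem[Karlin(1968)]{Karlin:1968}
Karlin, S.
\emph{Total Positivity}, Volume~I.
Stanford University Press, 1968.

\bibitem[Kawohl and Krej\v{c}i\v{r}\'{\i}k(2017)]{Kawohl:2017}
Kawohl, B. and Krej\v{c}i\v{r}\'{\i}k, D.
From symmetry to monotonicity.
arXiv:1712.08415, 2017.

\bibitem[Storey(2003)]{Storey:2003}
Storey, J.~D.
The positive false discovery rate: a Bayesian interpretation and the
$q$-value.
\emph{The Annals of Statistics}, 31(6):2013--2035, 2003.

\bibitem[Tuke(2012)]{Tuke:2012b}
Tuke, J.
\emph{Statistical equivalence in gene expression studies}.
Ph.D. thesis, University of Adelaide, 2012.

\bibitem[Tuke et~al.(2012)]{Tuke:2012a}
Tuke, J., Glonek, G.~F.~V., and Solomon, P.~J.
$P$-values, $q$-values and posterior probabilities for equivalence in
genomics studies.
arXiv:1202.0048, 2012.

\end{thebibliography}

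\section*{Appendix: Proof of monotonicity}

\noindent {\bf Theorem 1}: Let $0<\ell\leq\varepsilon$, let $\theta$
have any prior distribution with $0<P(|\theta|<\varepsilon)<1$, and
let $T\mid\theta\sim N(\theta,\sigma^2)$. Then
$P(|\theta|<\varepsilon\mid|T|<\ell)$ is strictly decreasing in
$\sigma^2$.

\begin{proof}
Fix $0<\sigma<\tau$ and $0\leq a<\varepsilon\leq b$. By
\eqref{eq:power},
\begin{equation}
  \beta_\sigma(a)\beta_\tau(b)-\beta_\tau(a)\beta_\sigma(b)
  =\iint_R\{f_\sigma(x)f_\tau(y)-f_\tau(x)f_\sigma(y)\}\,dx\,dy,
  \label{eq:cross}
\end{equation}
where $R=(a-\ell,a+\ell)\times(b-\ell,b+\ell)$. The integrand is
positive when $y>|x|$, because $f_\tau(x)/f_\sigma(x)$ is a strictly
increasing function of $|x|$.

A point of $R$ with $y\leq|x|$ satisfies $b-\ell<y\leq x<\ell+a$ or
$b-\ell<y\leq-x<\ell-a$. It therefore lies in one of the two squares
\[
  S_\pm=\{(x,y):\pm x\in J_\pm,\ y\in J_\pm\},
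  \qquad J_\pm=(b-\ell,\ \ell\pm a),
\]
either of which may be empty. Since $b\geq\ell$ and $b>a$, these
squares are disjoint and contained in $R$. Each contributes zero to
\eqref{eq:cross}: the densities are even, so both terms integrate over
$S_\pm$ to $\int_{J_\pm}f_\sigma\cdot\int_{J_\pm}f_\tau$. The rest of
$R$ has positive area, as it includes the part above $y=a+\ell$, and
there the integrand is positive. Hence \eqref{eq:cross} is positive.

As the power functions are even, we have shown that
\[
  \beta_\sigma(\theta)\beta_\tau(\theta')>
  \beta_\tau(\theta)\beta_\sigma(\theta')
  \qquad\text{whenever }|\theta|<\varepsilon\leq|\theta'|.
\]
Integrating over these pairs, which have positive probability under
$P\times P$, gives
\[
  \int_{|\theta|<\varepsilon}\beta_\sigma\,dP
  \int_{|\theta|\geq\varepsilon}\beta_\tau\,dP
  >
  \int_{|\theta|<\varepsilon}\beta_\tau\,dP
  \int_{|\theta|\geq\varepsilon}\beta_\sigma\,dP.
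\]
Thus the posterior odds \eqref{eq:odds}, and with them the posterior
probability, are strictly larger at $\sigma$ than at $\tau$.
\end{proof}

\end{document}
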